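# OPTIMAL CONTRACTS UNDER TOTAL POSITIVITY AND ARBITRARY EFFORT COSTS

Claude

*Autonomous unpublished manuscript*

This paper characterizes optimal moral hazard contracts without the first-order approach. The agent's utility is additively separable, and there are no binding bounds on wages. Suppose that effort is one-dimensional, the output density is strictly totally positive of order three with a strictly increasing concave score, and inverse marginal utility is convex. Then, for every lower semicontinuous cost of effort, each optimal contract is nondecreasing and is described by a mixture of likelihood ratios against lower actions. For bounded output, a smooth density, and a risk-neutral principal, every such formula at an action above the lowest is optimal for some cost and output price. For a risk-neutral principal and exponential families with finitely many outputs, we find the exact condition under which monotonicity holds for all costs. For binomial, Poisson, and gamma output and standard utility functions, the degree of a polynomial cost bounds the number of best responses. Finally, for a class of exponential families with multidimensional effort, the least-cost contracts are exactly those given by a Lévy–Khintchine formula.

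KEYWORDS: Principal–agent model, moral hazard, first-order approach, monotone contracts, total positivity, moment problem.

## 1. INTRODUCTION

MOST OF WHAT IS KNOWN ABOUT THE SHAPE of optimal incentive contracts comes from the first-order approach. It yields the formula of Holmström (1979), and with it the prediction that pay rises with output when likelihood ratios are monotone. The approach is invalid in general (Mirrlees (1999)), and so is the prediction (Grossman and Hart (1983)).

Renner and Schmedders (2015) showed how to compute optimal contracts without the first-order approach. They expressed incentive compatibility through sums of squares. The main drawback they identified is that the resulting program does not lend itself to a theoretical analysis of the contract. They therefore proposed numerical experiments as a way to learn which insights of the first-order approach are general.

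This paper answers that question analytically for a broad class of technologies, which includes the binomial family of their leading example. Throughout, the agent has utility $v(w)-c(a)$ and wages range over an open interval. The cost $c$ need not be convex, monotone, or differentiable.

Theorem 1 concerns one-dimensional effort and a strictly totally positive density of order three. Its remaining hypotheses hold if the score is strictly increasing and concave and $1/v'$ is convex. It shows that only deviations to lower actions shape an optimal contract. Every optimal contract is therefore nondecreasing, however badly the first-order approach fails. Theorem 2 is a converse for bounded output, a smooth density, a risk-neutral principal, and any action above the lowest. When the cost and the output price are unrestricted, the wage formula of Theorem 1 is the only restriction on wages. For binomial output, it amounts to two linear matrix inequalities.

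Theorem 3 shows that our condition on preferences is exact for a risk-neutral principal and exponential families with finitely many outputs. Suppose that output is the natural statistic and that relative risk aversion is a constant $\eta$. Then monotonicity holds for all such families and all costs if and only if $\eta\geq1$. It holds for all costs that are increasing and strongly convex in expected output if and only if $\eta\geq 1/2$. Sufficiency of the second threshold is due to Jewitt (1988).

Theorem 4 treats binomial, Poisson, and gamma output with a risk-neutral principal and an agent with $\eta\geq1$ or constant absolute risk aversion. A polynomial cost of degree $d$ leaves the agent at most $\lceil d/2\rceil$ alternative best responses, provided the number of trials exceeds $d$ in the binomial case. Theorem 5 characterizes the least-cost contracts for interior actions in multidimensional exponential families with a sufficiently rich compact support.

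The earlier literature has followed two routes. One justifies the first-order approach, as in Rogerson (1985), Jewitt (1988), Jung and Kim (2015), and Chade and Swinkels (2020). Recently, Azevedo and Wolff (2026) did so under limited liability for a given action, a strictly convex cost, and a high reservation utility. These results restrict the curvature of the cost relative to the technology.

The other route keeps the distant incentive constraints. Mirrlees (1999) and Araujo and Moreira (2001) added them to the Lagrangian, and Kadan and Swinkels (2013) derived comparative statics. Grossman and Hart (1983) obtained monotonicity under a spanning condition, studied further by Kirkegaard (2017), or under convexity of the distribution function. The closest result is that of Ke and Ryan (2018). They proved monotonicity for an interval of outputs under additional assumptions, by a reduction to a single incentive constraint. In our setting, Theorem 2 shows that no fixed number of constraints suffices.

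The idea of discarding upward constraints goes back to Grossman and Hart (1983) and Rogerson (1985). Jewitt (1988) and his successors used total positivity and related conditions to control the shape of the *agent's* payoff. We apply total positivity to the *principal's* payoff. At an optimal contract, that payoff is quasiconvex in effort. It follows that the principal would welcome any upward deviation, so she never pays to prevent one.

Section 2 describes the model and Section 3 collects the mathematical tools. Section 4 states and proves the main results. Section 5 treats polynomial costs, Section 6 treats multidimensional effort, and Section 7 concludes.

## 2. THE PRINCIPAL–AGENT MODEL

### 2.1. *The Principal–Agent Problem*

The action $a$ lies in a nonempty compact subset $A$ of an interval $I=[\underline a,\bar a]$, where $\underline a<\bar a$. Output $s$ has density $f(s|a)$ with respect to a Borel measure whose support $S\subset\mathbb R$ has at least two points. The set $S$ may be finite or infinite, bounded or unbounded. The density is positive, and $f$ and $f_a$ are continuous on $S\times I$. We write $P_a$ and $E_a$ for probability and expectation under $a$.

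The agent's utility is $v(w)-c(a)$. The function $v$ is twice continuously differentiable on $J=(\underline J,\infty)$, where $\underline J\geq-\infty$, and $v'>0>v''$. The cost $c:A\to\mathbb R$ is lower semicontinuous. The principal's utility is $u(s-w)$, where $u:\mathbb R\to\mathbb R$ is concave and continuously differentiable with $u'>0$. She is risk-neutral if $u(x)=x$.

A contract is a measurable function $w:S\to J$ such that $u(s-w)$ and $v(w)$ are integrable under every $a\in I$. Statements about contracts hold up to null sets. Put
$$U(w,a)=E_a\,u(s-w),\qquad V(w,a)=E_a\,v(w)-c(a).$$
The principal solves
$$\max_{w,\ a\in A}U(w,a)\quad\text{s.t.}\quad V(w,a)\geq\underline V,\qquad V(w,a)\geq V(w,b)\ \text{ for all }b\in A.\tag{1}$$
The *downward relaxation* of (1) keeps the incentive constraints only for $b<a$.

Let $\kappa=1/v'$. If $\underline J$ is finite, extend $\kappa$ to $\mathbb R$ by the constant value $\kappa(\underline J+)$. Strict concavity of $v$ gives
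$$x-x^\circ\geq\kappa(x^\circ)\big(v(x)-v(x^\circ)\big),\qquad x,x^\circ\in J,\tag{2}$$
with equality only if $x=x^\circ$. Applying (2) at two different points $x^\circ$ and taking the larger bound yields constants $\beta_0,\beta_1>0$ and $C$ such that
$$x\geq\beta_0v(x)+\beta_1|v(x)|-C,\qquad x\in J.\tag{3}$$

### 2.2. *The First-Order Approach and Our Assumptions*

Define the score and the ratio of marginal utilities by
$$\ell_a(s)=\frac{f_a(s|a)}{f(s|a)},\qquad\varphi(s)=\frac{u'(s-w(s))}{v'(w(s))}.$$
The first-order approach leads to the formula $\varphi=\lambda+\mu\ell_a$. Our assumptions do not imply this formula.

**ASSUMPTION 1**—Total Positivity: *Each $\ell_a$ is strictly increasing on $S$. Moreover, $\det[f(s_j|b_i)]>0$ whenever $b_1<b_2<b_3$ in $I$ and $s_1<s_2<s_3$ in $S$.*

A strictly increasing score also makes the corresponding determinants of order two positive. Assumption 1 holds for exponential families $f(s|a)\propto e^{\theta(a)T(s)}$ with $\theta'>0$ and $T$ strictly increasing; see Karlin (1968).

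Call a function $\chi$ *convex in $\ell_a$* if the matrix with rows $(1,\ell_a(s_i),\chi(s_i))$ has nonnegative determinant whenever $s_1<s_2<s_3$ in $S$. This is ordinary convexity when the score is used as the variable.

**ASSUMPTION 2**—Convex Inverse Marginal Utility: *For all $a\in I$ and $t\in\mathbb R$, the function $s\mapsto\kappa(s-t)$ is convex in $\ell_a$.*

Under Assumption 1, a sufficient condition is

(C) the function $1/v'$ is convex, and each score $\ell_a$ is concave in $s$.

Indeed, $s$ is then convex in $\ell_a$, and $\kappa$ is convex and nondecreasing. The first half of (C) holds for constant absolute risk aversion and for constant relative risk aversion $\eta\geq1$. The second half is one of the conditions of Jewitt (1988). It holds for binomial, Poisson, and gamma output. Neither assumption involves $c$.

### 2.3. *Existence of an Optimal Solution*

Our necessary conditions apply to any solution that exists. For finite $S$, existence follows from a standard argument of Grossman and Hart (1983).

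**PROPOSITION 1:** *Suppose $S$ is finite, $v(x)\to-\infty$ as $x\downarrow\underline J$, and (1) is feasible. Then both (1) and its downward relaxation have solutions.*

PROOF: Consider the feasible pairs that are at least as good as a given one. Jensen's inequality bounds $E_aw$ from above, and participation bounds $E_av(w)$ from below. By (3), $E_a|v(w)|$ is bounded. The probabilities are bounded away from zero, so all wages lie in a compact subset of $J$. The constraints are closed, because $V$ is upper semicontinuous, $V(\cdot,b)$ is continuous, and $b<a$ is an open condition. The continuous function $U$ therefore attains its maximum. *Q.E.D.*

## 3. TOTAL POSITIVITY AND WAGE VARIATIONS

Assumption 1 is in force in this section.

### 3.1. *Likelihood Ratios and Sign Changes*

Fix $a\in I$ and define
$$L_b(s)=\frac{f(s|b)}{f(s|a)},\qquad K_b(s)=\frac{1-L_b(s)}{a-b}\quad(b\neq a),\qquad K_a=\ell_a.$$
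The function $K_b(s)$ is jointly continuous. It is strictly increasing in $s$ for every $b$, because $\log L_b=\int_a^b\ell_x\,dx$.

Monotonicity of the likelihood ratios also gives $f(s|b)\leq C(f(s|\underline a)+f(s|\bar a))$. To see this, compare with $\underline a$ below a fixed output and with $\bar a$ above it. Hence $U(w,\cdot)$ is continuous, and the set $Z(w)=\arg\max_{b\in A}V(w,b)$ is nonempty and compact.

**LEMMA 1:** *Every $L_b$ is convex in $\ell_a$.*

PROOF: Let $b\neq a$, and let $a'\neq a$ be close to $a$. At three increasing outputs, consider the determinant with columns
$$f(\cdot|a),\qquad\frac{f(\cdot|a')-f(\cdot|a)}{a'-a},\qquad f(\cdot|b).$$
It is positive for $b$ on either side of $a$, since a cyclic permutation of three columns is even. Let $a'\to a$ and divide the rows by $f(s_i|a)$. *Q.E.D.*

An *ordered triple* consists of sets $B_1,B_2,B_3\subset S$ of positive measure such that $s_1<s_2<s_3$ whenever $s_i\in B_i$. The next lemma is a case of the variation diminishing property in Karlin (1968).

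**LEMMA 2:** *Let $g$ be integrable under every action and not almost everywhere zero. Suppose there is no ordered triple with $g<0$ on $B_1\cup B_3$ and $g>0$ on $B_2$. If $b_1<b_2<b_3$ and $E_{b_2}g=0$, then $E_{b_1}g>0$ or $E_{b_3}g>0$.*

PROOF: The set $G_2=\{g<0\}$ has positive measure. By hypothesis, $\{g>0\}$ has no mass strictly between the essential infimum and supremum of $G_2$. Up to null sets, it therefore splits into a part $G_1$ below $G_2$ and a part $G_3$ above it. These parts are not both null. Put
$$M_{ij}=E_{b_i}\big[|g|\mathbf 1_{G_j}\big],\qquad e_i=E_{b_i}g=M_{i1}-M_{i2}+M_{i3}.$$
By multilinearity, every minor of $M$ formed from nonzero columns is positive.

If $G_1$ is null, then $M_{22}=M_{23}$, and $M_{22}M_{33}>M_{23}M_{32}$ gives $e_3>0$. Symmetrically, $e_1>0$ if $G_3$ is null. Otherwise, replace the first column of $M$ by $(e_i)$ and expand:
$$0<\det M=e_1(M_{22}M_{33}-M_{23}M_{32})+e_3(M_{12}M_{23}-M_{13}M_{22}).$$
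Both parentheses are positive, so $e_1>0$ or $e_3>0$. *Q.E.D.*

### 3.2. *Variations and Multipliers*

Given a contract $w$, let $\mathcal D$ be the vector space of bounded measurable functions $\delta$ that vanish outside a set on which $s$ is bounded and $w$ stays in a compact subset of $J$. Countably many such sets cover $S$.

For $\delta\in\mathcal D$ and small $\tau>0$, define a contract $w_\tau$ by $v(w_\tau)=v(w)+\tau\delta$. Then, uniformly in $b$,
$$V(w_\tau,b)=V(w,b)+\tau E_b\delta,\qquad U(w_\tau,b)=U(w,b)-\tau E_b[\varphi\delta]+o(\tau).\tag{4}$$

Given an ordered triple whose indicators lie in $\mathcal D$, put
$$\delta=\frac{\mathbf 1_{B_2}}{P_a(B_2)}-\vartheta\frac{\mathbf 1_{B_1}}{P_a(B_1)}-(1-\vartheta)\frac{\mathbf 1_{B_3}}{P_a(B_3)},\tag{5}$$
where $\vartheta\in(0,1)$ is chosen so that $E_a[\ell_a\delta]=0$.

**LEMMA 3:** *The variation (5) satisfies $E_a[\chi\delta]\leq0$ for every continuous $\chi$ that is convex in $\ell_a$. The inequality is strict if the determinant defining convexity is positive on $B_1\times B_2\times B_3$. If $(w,a)$ solves (1), then $E_a[\varphi\delta]\geq0$.*

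PROOF: Average the determinant over $B_1\times B_2\times B_3$, using the conditional distributions under $P_a$. The result is a positive multiple of $-E_a[\chi\delta]$. This proves the first two claims. By Lemma 1,
$$E_b\delta=E_a[L_b\delta]\leq0=E_a\delta.$$
Thus $(w_\tau,a)$ is feasible, and (4) gives the last claim. *Q.E.D.*

We also use the usual separation argument of semi-infinite programming.

**LEMMA 4:** *Let $Z$ be a compact metric space and $\mathcal D_0$ a vector space. Let $F:\mathcal D_0\to\mathbb R$ and $R:\mathcal D_0\to C(Z)$ be linear. Suppose $F\delta\geq0$ whenever $R\delta>0$ on $Z$. Then there are $\lambda_0\geq0$ and a finite nonnegative measure $\sigma$ on $Z$, not both zero, such that $\lambda_0F\delta=\int R\delta\,d\sigma$ for all $\delta\in\mathcal D_0$.*

PROOF: The subspace $\{(-F\delta,R\delta)\}$ misses the open cone of strictly positive elements of $\mathbb R\times C(Z)$. Separate the two sets and apply the Riesz representation theorem. *Q.E.D.*

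## 4. OPTIMAL CONTRACTS FOR $A\subset\mathbb R$

We state the characterization, illustrate it, and prove it. We then show that its condition on preferences cannot be weakened.

### 4.1. *The Main Theorems*

**THEOREM 1:** *Suppose Assumptions 1 and 2 hold, and let $(w,a)$ solve (1).*

(1) *There are $\lambda\in\mathbb R$ and a finite nonnegative measure $\sigma$, concentrated on the best responses $b\leq a$, such that*
$$\frac{u'(s-w(s))}{v'(w(s))}=\lambda+\int K_b(s)\,\sigma(db).\tag{6}$$

(2) *The contract $w$ is nondecreasing. It is concave if the principal is risk-neutral and (C) holds.*

(3) *Either $s-w(s)$ is constant, or $U(w,b)>U(w,a)$ for every $b\in I$ with $b>a$.*

*Moreover, every solution of the downward relaxation solves (1). Hence, if the relaxation has a solution, the two problems have the same solutions.*

Holmström's formula is the case in which $\sigma$ is a point mass at $a$. The next theorem shows that all other measures occur as well.

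**THEOREM 2:** *Suppose Assumption 1 holds, $S$ is compact, $f_{aa}$ is continuous on $S\times I$, and $A=I$. Let $a>\underline a$, and let $\sigma$ be a finite nonnegative measure on $[\underline a,a]$. Suppose $w:S\to J$ satisfies $\kappa(w)=\lambda+\int K_b\,\sigma(db)$ at every point of $S$.*

*Then there are a price $p>0$, a reservation utility, and a continuous nondecreasing cost for which $(w,a)$ is the unique solution of (1) when the principal's payoff is $ps-w$.*

Condition (C) is unaffected when output is multiplied by $p$. Under (C) and the hypotheses of Theorem 2, formula (6) is therefore both necessary and sufficient for a continuous contract to be optimal at $a$ for some cost, price, and reservation utility.

### 4.2. *An Illustrative Example*

**EXAMPLE 1:** Let $s$ be the number of successes in $n$ trials with success probability $a\in A=I\subset(0,1)$. The principal is risk-neutral, and $\kappa(w)=w^\eta$ with $\eta\geq1$. The case $n=2$ is the technology of Example 1 in Renner and Schmedders (2015). A direct calculation gives
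$$K_b(s+1)-K_b(s)=\frac{(1-b)^{n-1}}{a(1-a)^n}\,x(b)^s,\qquad x(b)=\frac{b(1-a)}{a(1-b)}.$$

Let $a>\underline a$, $x_0=x(\underline a)$, and $d_s=w(s+1)^\eta-w(s)^\eta$. By Theorems 1 and 2, the pair $(w,a)$ is optimal for some cost, price, and reservation utility if and only if
$$d_s=\int_{x_0}^1x^s\,\nu(dx),\qquad s=0,\dots,n-1,$$
for a finite nonnegative measure $\nu$. For $n=2m+1$, the solution of the truncated moment problem (Karlin and Studden (1966, Chapter IV)) states that this is equivalent to
$$(d_{i+j})_{i,j=0}^m\succcurlyeq0,\qquad\big((1+x_0)d_{i+j+1}-x_0d_{i+j}-d_{i+j+2}\big)_{i,j=0}^{m-1}\succcurlyeq0.$$
Such moment conditions are dual to the sum of squares conditions used by Renner and Schmedders. Here their entries can be read directly from the wages.

For instance, take $n=3$, $\eta=1$, $a=1/2$, and $\underline a=1/4$. The wages $(2,8,12,15)$ have increments $2+4\cdot2^{-s}$. They are optimal for some cost and price, although they violate Holmström's formula. The wages $(2,6,9,10)$ are also increasing and concave. They are never optimal, because $d_0d_2<d_1^2$.

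### 4.3. *Proofs of Theorems 1 and 2*

The following lemma shows that deviations which the principal would welcome carry no multipliers.

**LEMMA 5:** *Suppose Assumption 1 holds and $(w,a)$ solves (1). If $U(w,b)>U(w,a)$ for all $b>a$, then (6) holds with $\sigma$ concentrated on best responses $b\leq a$. If $U(w,b)>U(w,a)$ for all $b<a$, then $\varphi$ is nonincreasing.*

PROOF: Consider the first case, and write $Z=Z(w)$. No $b>a$ belongs to $Z$, since $(w,b)$ would be feasible and better than $(w,a)$.

Take $\delta\in\mathcal D$ with $E_a\delta>0$ and $E_a[K_b\delta]>0$ for all $b\in Z$. By continuity, the second inequality holds on a neighborhood $N$ of $Z$. Since
$$E_a\delta-E_b\delta=(a-b)E_a[K_b\delta],$$
the agent facing $w_\tau$ strictly prefers $a$ to every feasible $b\in N$ with $b<a$.

Let $b_\tau$ be a best response to $w_\tau$. As $\tau\downarrow0$, all limit points of $b_\tau$ lie in $Z$. Thus $b_\tau\in N$ for small $\tau$, which forces $b_\tau\geq a$. Since $a=\max Z$, it follows that $b_\tau\to a$.

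The pair $(w_\tau,b_\tau)$ satisfies participation, because $V(w_\tau,b_\tau)\geq V(w_\tau,a)\geq\underline V$. Optimality, (4), and the inequality $U(w,b_\tau)\geq U(w,a)$ now give
$$U(w,a)\geq U(w_\tau,b_\tau)\geq U(w,a)-\tau E_a[\varphi\delta]+o(\tau).$$
Hence $E_a[\varphi\delta]\geq0$.

Apply Lemma 4, adding an isolated point to $Z$ to represent the condition $E_a\delta>0$. The resulting identity holds for all $\delta\in\mathcal D$, so
$$\lambda_0\varphi=\lambda+\int_ZK_b\,\sigma(db)$$
for a nonzero nonnegative triple $(\lambda_0,\lambda,\sigma)$. The right side is strictly increasing unless $\sigma=0$. Thus $\lambda_0=0$ would force $\sigma=0$ and $\lambda=0$. We may therefore normalize $\lambda_0=1$.

In the second case, $a=\min Z$. The same argument with $-K_b$ in place of $K_b$ gives $\varphi=\lambda-\int K_b\,\sigma(db)$, which is nonincreasing. *Q.E.D.*

PROOF OF THEOREM 1: Write $\pi(s)=s-w(s)$. For $t\in\mathbb R$, the function $\chi_t(s)=u'(t)\kappa(s-t)$ is convex in $\ell_a$ by Assumption 2.

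*Step 1: Constant profit.* Suppose $\pi\equiv t$. Then $\varphi=\chi_t$, and Lemma 3 gives $E_a[\chi_t\delta]=0$ for every variation (5). If the determinant defining convexity were positive at three points of $S$, it would be positive near them, contradicting the strict inequality in that lemma. Hence $\varphi$ is affine in $\ell_a$. It is nondecreasing, so (6) holds with a point mass at $a$.

In Steps 2 and 3, assume that $\pi$ is not constant.

*Step 2: The principal prefers all actions on one side of $a$.* Choose $t$ with $u(t)=U(w,a)$, and put $g=u(\pi)-u(t)$.

Where $g<0$, we have $\pi<t$ and $w>s-t$. Since $u'$ is nonincreasing and $\kappa$ is nondecreasing, $\varphi\geq\chi_t$ there. Where $g>0$, we have $\pi>t$ and $w<s-t$, so $\varphi<\chi_t$.

Suppose an ordered triple had $g<0$ on $B_1\cup B_3$ and $g>0$ on $B_2$. Shrink its sets so that their indicators lie in $\mathcal D$. The variation (5) would then satisfy
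$$E_a[\varphi\delta]<E_a[\chi_t\delta]\leq0,$$
contradicting Lemma 3.

Lemma 2 therefore applies to $g$. There are no actions $b_1<a<b_3$ in $I$ with both $U(w,b_1)\leq U(w,a)$ and $U(w,b_3)\leq U(w,a)$. Consequently, $U(w,b)>U(w,a)$ holds for all $b>a$ or for all $b<a$.

*Step 3: She prefers all higher actions.* Suppose the inequality holds for all $b<a$. By Lemma 5, $\varphi$ is nonincreasing. If $s<s'$ and $\pi(s')\leq\pi(s)$, then $w(s')>w(s)$ and so $\varphi(s')>\varphi(s)$, a contradiction. Thus $\pi$ is strictly increasing. By monotonicity of the likelihood ratios, so is $U(w,\cdot)$.

In either case, then, $U(w,b)>U(w,a)$ for all $b>a$. This proves part (3), and Lemma 5 gives part (1).

*Step 4: The shape of the contract.* By (6), $\varphi$ is nondecreasing. If $s<s'$ and $w(s')<w(s)$, then $\pi(s')>\pi(s)$ and so $\varphi(s')<\varphi(s)$. Hence $w$ is nondecreasing.

By Lemma 1, each $K_b$ with $b\leq a$ is concave in $\ell_a$, and it is increasing. Under (C), $\varphi$ is therefore concave in $s$. With a risk-neutral principal, $w=\kappa^{-1}(\varphi)$ is an increasing concave transformation of $\varphi$. This proves part (2).

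*Step 5: The downward relaxation.* Now let $(w,a)$ solve the relaxation. It then solves (1) with the action set $A\cap[\underline a,a]$, so part (3) applies to it.

Suppose $a$ is not a best response in $A$, and let $b>a$ be one. The pair $(w,b)$ is feasible, so $U(w,b)\leq U(w,a)$. By part (3), $\pi$ is constant. Participation is slack at $(w,b)$. Take a nonzero $\delta\leq0$ in $\mathcal D$. For small $\tau$, the agent still accepts $w_\tau$, and the principal is strictly better off whichever action he chooses. This contradiction shows that $(w,a)$ is feasible for (1), and hence optimal. *Q.E.D.*

PROOF OF THEOREM 2: Put $\varphi=\kappa(w)$, $\underline V=0$, and
$$c(b)=E_bv(w)+M\max(b-a,0),$$
with $M>0$ to be chosen. The contract $w$ is continuous and nondecreasing, so $c$ is continuous and nondecreasing. The pair $(w,a)$ is feasible. Below, $C$ denotes positive constants that do not depend on $p$, $M$, or the competing pair.

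Let $(\tilde w,b)$ be feasible. Put $\delta=v(\tilde w)-v(w)$, $\Delta(x)=E_x\delta$, and $\|\delta\|=E_a|\delta|$. Compactness of $S$ gives $|\Delta'|,|\Delta''|\leq C\|\delta\|$. Participation gives $\Delta(b)\geq0$, so (3) yields
$$E_b\tilde w\geq\|\delta\|/C-C.\tag{7}$$

Suppose first that $b\leq a$. Then $b$ maximizes $\Delta$ on $[\underline a,a]$. We claim that
$$E_a[K_x\delta]=\frac{\Delta(a)-\Delta(x)}{a-x}\geq-C\|\delta\|(a-b),\qquad\underline a\leq x\leq a,\tag{8}$$
where the quotient means $\Delta'(a)$ at $x=a$.

For $b=a$, the claim is immediate. For $b=\underline a$, it follows from the bound on $\Delta'$. Otherwise $\Delta'(b)=0$, so $|\Delta'|\leq C\|\delta\|(a-b)$ on $[b,a]$. This proves (8) for $x\geq b$. For $x<b$, use $a-x>a-b$ and
$$\Delta(a)-\Delta(x)\geq\Delta(a)-\Delta(b)\geq-C\|\delta\|(a-b)^2.$$

We also have $\Delta(a)\geq-C\|\delta\|(a-b)$ and $\lambda=E_a\varphi>0$. Together with (8), these give $E_a[\varphi\delta]\geq-C\|\delta\|(a-b)$. By (2),
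$$E_b\tilde w\geq E_b[w+\varphi\delta]\geq E_aw-C(1+\|\delta\|)(a-b).\tag{9}$$
If $b=a$, this shows that $\tilde w$ is strictly more expensive unless $\tilde w=w$.

Suppose $b<a$ and $(\tilde w,b)$ is at least as good as $(w,a)$. Then $E_b\tilde w\leq E_aw$, so $\|\delta\|\leq C$ by (7). Now (9) gives $p(E_as-E_bs)\leq C(a-b)$. The derivative of $E_xs$ is $\operatorname{Cov}_x(s,\ell_x)$, which is bounded away from zero. We can therefore fix $p$ so large that this case is impossible.

Finally, if $b>a$, incentive compatibility gives $\Delta(b)-\Delta(a)\geq M(b-a)$. Thus $\|\delta\|\geq M/C$. By (7), every such pair is strictly worse than $(w,a)$ once $M$ is large. *Q.E.D.*

### 4.4. *Discussion of the Assumptions and Limitations*

Within exponential families, Assumption 2 is exactly what monotonicity requires.

**THEOREM 3:** *Let the principal be risk-neutral. Let $T$ be continuous and strictly increasing on an open interval $Y$. Consider all problems in which $A$ is a compact interval, $S\subset Y$ is finite, and the probabilities are proportional to $q(s)e^{aT(s)}$ for positive weights $q$.*

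(1) *If $\kappa(s-t)$ is a convex function of $T(s)$ on $Y$ for every $t$, then all optimal contracts in these problems are nondecreasing. Otherwise, there is such a problem with four outputs and an analytic cost with $c'>0$ in which optimal contracts exist and all pay strictly less for the highest output than for the second highest.*

(2) *Let $Y=\mathbb R$ and $T(s)=s$. Admit only costs that, as functions of expected output, have continuous positive first and second derivatives. Then the same alternative holds with the condition that $v\circ\kappa^{-1}$ be concave.*

PROOF: The first claim in part (1) follows from Theorem 1.

*Construction of the counterexample.* Suppose convexity fails for some $t$. Since $\kappa$ is nondecreasing and is constant to the left of $J$, convexity fails in every neighborhood of some $s^*\in Y$ with $s^*-t\in J$.

Fix $s_3>s^*$ in $Y$ and write $T_i=T(s_i)$. We can choose $s_0<s_1<s_2$ near $s^*$ such that
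$$T_3-T_0>2(T_2-T_0),\qquad\kappa(s_1-t)>\alpha+\beta T_1.$$
Here $\alpha+\beta T$ is the line through the points $(T_i,\kappa(s_i-t))$ for $i=0,2$, and $\beta>0$.

Define a contract $w^\circ$ by $\kappa(w_i^\circ)=\alpha+\beta T_i$ for $i\leq2$ and $w_3^\circ=w_1^\circ$. Then $w_3^\circ<w_2^\circ$. The profit equals $t$ at $s_0$ and $s_2$, and it exceeds $t$ at $s_1$.

For $\rho>0$ and $H>0$, let $A=[-H,H]$. Take probabilities $f_i(b)$ proportional to
$$e^{bT_0},\qquad e^{bT_1},\qquad e^{bT_2},\qquad\rho\,e^{bT_3-H(T_3-T_0)}.$$
Then $f_3\leq\rho\min(f_0,f_1,f_2)$ on $A$. Put $z_i=v(w_i^\circ)$, $c(b)=E_bz$, and $\underline V=0$. Every pair $(w^\circ,b)$ is feasible. We have
$$c'=\sum_{i<j}f_if_j(z_j-z_i)(T_j-T_i).$$
Only the term $(2,3)$ is negative. For small $\rho$, the term $(1,2)$ dominates it, whatever $H$ is. Fix such a $\rho$, so that $c'>0$.

*The optimal contracts for large $H$.* Put $\varepsilon_H=f_3(H)=\max_A f_3$. As $H\to\infty$, this is of exact order $e^{-H(T_2-T_0)}$. Let $(w,b)$ be any feasible pair with $U(w,b)\geq\max_xU(w^\circ,x)$. Participation and Jensen's inequality give
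$$U(w,b)\leq E_bs-v^{-1}(E_bz).$$
The right side is continuous in the probability vector. It equals $t$ at the point masses on $s_0$ and $s_2$. On the other hand, $U(w^\circ,0)$ converges to a number greater than $t$.

It follows that $|b|\leq H_0$ for all large $H$, with $H_0$ independent of $H$. Thus $b$ is interior, the probabilities $f_0(b),f_1(b),f_2(b)$ are bounded away from zero, and
$$f_3(b)=O\big(e^{-H(T_3-T_0)}\big)=o(\varepsilon_H^2).\tag{10}$$

Put $\delta=v(w)-z$ and $\Delta(x)=E_x\delta$. Feasibility gives $\Delta(b)\geq0$ and $\Delta'(b)=0$. Therefore
$$E_b[(\alpha+\beta T)\delta]=E_b[\alpha+\beta T]\,\Delta(b)+\beta\Delta'(b)\geq0.$$
Let $R_i=w_i-w_i^\circ-\kappa(w_i^\circ)\delta_i$, which is nonnegative by (2). Since $E_b[w-w^\circ]\leq0$, we obtain
$$E_bR\leq\beta(T_3-T_1)f_3(b)\,\delta_3.\tag{11}$$
In particular, $\delta_3\geq0$.

Let $D=\max_{i\leq2}|\delta_i|$. The incentive constraint $\Delta(H)\leq\Delta(b)$ gives $(\varepsilon_H-f_3(b))\delta_3\leq2D$. Hence $\delta_3\leq4D/\varepsilon_H$ for large $H$. Because $v^{-1}$ has a continuous positive second derivative, $E_bR\geq\min(D,D^2)/C$. By (10) and (11),
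$$\min(D,D^2)\leq o(\varepsilon_H)\,D.$$
Thus $D=o(\varepsilon_H)$ and $\delta_3=o(1)$, uniformly over the pairs under consideration.

For large $H$, these pairs therefore form a nonempty compact subset of $J^4\times A$, and all have $w_3<w_2$. This proves existence and completes part (1).

*Part (2).* Write $m(b)=E_bs$, and write $F(b)=E_bz$ for a function $z$ on $S$. Apply the Cauchy–Binet formula to the matrix of expected products of $(1,s,s^2)$ with $(1,s,z)$. This gives
$$m'F''-m''F'=\sum_{i<j<k}f_if_jf_k\,\det(1,s,s^2)_{ijk}\,\det(1,s,z)_{ijk},\tag{12}$$
where the subscripts indicate the outputs used as rows. The left side has the sign of $d^2F/dm^2$.

Suppose $v\circ\kappa^{-1}$ is not concave. Then there are wages $w_0^\circ<w_1^\circ<w_2^\circ$ with equally spaced values of $\kappa$ and with $2v(w_1^\circ)<v(w_0^\circ)+v(w_2^\circ)$. It follows that $2w_1^\circ<w_0^\circ+w_2^\circ$.

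Use the construction above with $t=0$, $s_0=w_0^\circ$, $s_2=w_2^\circ$, $s_1=(s_0+s_2)/2$, and $s_3>2s_2-s_0$. The term $(0,1,2)$ in (12) is positive. Every other term is at most $C\rho f_0f_1f_2$ in absolute value. For small $\rho$, the cost therefore has a positive second derivative in expected output.

For completeness, we also prove Jewitt's sufficiency result in this setting. Let $v\circ\kappa^{-1}$ be concave, and let $(w,a)$ be optimal. By Lemma 3, $\varphi$ is concave on $S$, and hence so is $v(w)$. By (12), $V(w,\cdot)$ is strongly concave in $m$. Thus $V(w,a)-V(w,b)\geq(b-a)^2/C$.

If $E_a\delta=E_a[s\delta]=0$, then $E_b\delta=O((b-a)^2)$, so both $\delta$ and $-\delta$ are feasible variations. By (4), $\varphi$ is affine in $s$. If its slope were negative, the agent would choose the lowest action. A constant wage would then implement that action more cheaply. Hence $w$ is nondecreasing. *Q.E.D.*

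The measure $\sigma$ cannot in general be replaced by a fixed number of atoms. Suppose $f\propto e^{as}$ and $S$ is a compact interval. Then $\varphi'$ is the Laplace transform of a positively reweighted image of $\sigma$, so the contract determines $\sigma$. By Theorem 2, this measure can have any number of atoms, or a density.

Three limitations remain. We use additive separability, which the computational method of Renner and Schmedders does not need. We use variations that lower wages, so a binding minimum wage is not covered. Finally, the cost in Theorem 2 has a kink at $a$ unless $a=\bar a$, and it need not be convex.

## 5. POLYNOMIAL COSTS OF EFFORT

The exact reformulation of Renner and Schmedders requires finitely many outcomes and an expected utility that is rational in effort. Its size grows with the degree of that function. For three standard technologies, Theorem 1 confines the optimal contract to a family whose dimension depends only on the degree of the cost.

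**THEOREM 4:** *Let the principal be risk-neutral. Let the agent have constant absolute risk aversion on $\mathbb R$, or constant relative risk aversion $\eta\geq1$ on $(0,\infty)$. Let $A=I$, and let $c$ be a polynomial of degree $d\geq1$. Suppose output is one of the following:*

- *binomial with $n>d$ trials and success probability $a\in I\subset(0,1)$;*
- *Poisson with mean $a\in I\subset(0,\infty)$;*
- *gamma with fixed shape $k$ and mean $a\in I\subset(0,\infty)$.*

*At any solution $(w,a)$ of (1), the agent has at most $D=\lceil d/2\rceil$ best responses other than $a$. Moreover,*
$$\frac1{v'(w(s))}=\alpha+\beta s-\sum_{j=1}^D\nu_je^{-t_js},\qquad\beta,\nu_j\geq0,\quad t_j>0.\tag{13}$$

A smooth function $h$ on $(0,\infty)$ is *completely monotone* if $(-1)^jh^{(j)}\geq0$ for all $j\geq0$. We use three facts from Feller (1971, Section XIII.4). These functions are exactly the Laplace transforms of nonnegative measures on $[0,\infty)$. They are closed under products. Finally, $h\circ\varphi$ is completely monotone if $h$ and $\varphi'$ are and $\varphi>0$.

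PROOF: Assumption 1 and (C) hold, so Theorem 1 applies. The function $K_a$ is affine and increasing. For $b<a$, the function $K_b$ is a constant minus a positive multiple of $e^{-ts}$ for some $t>0$. Formula (6) therefore extends $\varphi$ to a positive function on $(0,\infty)$ whose derivative is completely monotone.

Let $z=g\circ\varphi$, where $g=v\circ\kappa^{-1}$. The derivative $g'(x)$ is a positive multiple of $x^{-2}$ or of $x^{1/\eta-2}$. Hence $z'=g'(\varphi)\varphi'$ is completely monotone, and
$$z'(s)=\int e^{-ts}\,\xi(dt)$$
for a nonnegative measure $\xi$.

Put $\Omega(t,b)=-t^{-1}\partial_bE_be^{-ts}$, extended continuously to $t=0$. In the three cases, $\Omega(t,b)$ equals, respectively,
$$n\frac{1-e^{-t}}t(1-b+be^{-t})^{n-1},\qquad\frac{1-e^{-t}}te^{-b(1-e^{-t})},\qquad(1+tb/k)^{-k-1}.$$
For $b<b'$, stochastic dominance and Tonelli's theorem give
$$E_{b'}z-E_bz=\int_b^{b'}\!\!\int\Omega(t,x)\,\xi(dt)\,dx.$$
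In each case, $|\partial_b^j\Omega(t,b)|\leq C_j\Omega(t,b')$ uniformly in $t\geq0$ and $b,b'\in I$. We may therefore differentiate under the integral any number of times. Moreover, $(-1)^d\partial_b^d\Omega(t,b)>0$ for $t>0$.

Let $G(b)=V(w,a)-V(w,b)$. If $\sigma\neq0$, then $z'$ is strictly decreasing, so $\xi$ has mass on $(0,\infty)$. Hence $G^{(d+1)}$ never vanishes. If $\sigma=0$, then $G$ is a polynomial of degree $d$. In both cases, Rolle's theorem shows that $G$ has at most $d+1$ zeros, counted with multiplicity.

Every interior best response is at least a double zero. Thus $2|Z(w)|-2\leq d+1$, which gives $|Z(w)|-1\leq D$. Formula (13) now follows from (6). *Q.E.D.*

## 6. LEAST-COST CONTRACTS FOR $A\subset\mathbb R^L$

With several tasks, deviations are no longer ordered. An exact characterization is still possible for the first stage of the principal's problem.

### 6.1. *The Multivariate Characterization*

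Let $A\subset\mathbb R^L$ be compact. Let the signal $s\in\mathbb R^L$ have density $e^{b\cdot s-\psi(b)}$ under action $b$, with respect to a finite measure with support $S$.

**ASSUMPTION 3**—Rich Support: *The set $S$ is compact. For each of $L$ linearly independent directions, some line in that direction contains three points of $S$.*

This holds if $S$ is compact with nonempty interior. It also holds for independent binomial signals with at least two trials per task.

Contracts are now measurable functions into $J$ for which $w$ and $v(w)$ are integrable. A contract is *least-cost* for $a$ if it minimizes $E_aw$ subject to the constraints of (1). Every optimal contract of a risk-neutral principal is least-cost, whatever her benefit from the action.

**THEOREM 5:** *Suppose Assumption 3 holds and $a$ is interior to $A$. A contract $w$ is least-cost for $a$, for some lower semicontinuous cost and some reservation utility, if and only if*
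$$\frac1{v'(w(s))}=\alpha+\beta\cdot s-s^T\Gamma s-\int\big(e^{t\cdot s}-1-t\cdot s\big)\,\nu(dt).\tag{14}$$
*Here $\alpha\in\mathbb R$, $\beta\in\mathbb R^L$, $\Gamma\succcurlyeq0$, and $\nu$ is a nonnegative measure on $(A-a)\setminus\{0\}$ with $\int|t|^2\nu(dt)<\infty$.*

*For a given cost, $\nu$ can be concentrated on the $t$ for which $a+t$ is a best response. In the converse, the cost can be chosen real analytic.*

By the Lévy–Khintchine formula, (14) says that $\alpha-1/v'(w)$ is the cumulant generating function of an infinitely divisible distribution. This reflects a classical fact of Courrège (1965): linear functionals that have a fixed sign at a global maximum consist of a drift, a diffusion, and jumps. Here these terms correspond to the agent's first-order condition, his second-order condition, and his distant deviations.

### 6.2. *Proof of Theorem 5*

For $r>0$ and a unit vector $e$, put
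$$H_{r,e}(s)=\frac{\exp(r\,e\cdot s)-1-r\,e\cdot s}{r^2},\qquad H_{0,e}(s)=\frac{(e\cdot s)^2}2.$$
These functions are convex in $s$ and jointly continuous. If $E_a\delta=0$ and $E_a[s\delta]=0$, then
$$E_{a+re}\,\delta=\exp\big(\psi(a)-\psi(a+re)\big)\,r^2E_a[H_{r,e}\delta].\tag{15}$$

*Necessity.* Let $w$ be least-cost, and put $\varphi=\kappa(w)$. Define $\mathcal D$ as in Section 3.2, and let $\mathcal D_0$ be its subspace on which $E_a\delta=0$ and $E_a[s\delta]=0$. The set
$$\widehat Z=\{(r,e):r\geq0,\ |e|=1,\ a+re\in Z(w)\}$$
is compact.

Suppose $\delta\in\mathcal D_0$ satisfies $E_a[H_{r,e}\delta]<0$ on $\widehat Z$. By (15) and compactness, $E_b\delta\leq0$ on a neighborhood of $Z(w)$. Outside that neighborhood, the incentive constraints have uniformly positive slack. Hence $w_\tau$ implements $a$ for small $\tau$, and $E_a[\varphi\delta]\geq0$.

Lemma 4 gives a nonzero nonnegative pair $(\lambda_0,\sigma)$ such that $\lambda_0\varphi+\int H_{r,e}\,d\sigma$ annihilates $\mathcal D_0$. Since $\mathcal D_0$ is defined by finitely many linear equations,
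$$\lambda_0\varphi(s)+\int H_{r,e}(s)\,d\sigma=\alpha+\beta\cdot s.$$

Suppose $\lambda_0=0$. Then the integral is affine on $S$. The function $H_{r,e}$ is strictly convex along every line that is not orthogonal to $e$. By Assumption 3, $\sigma$-almost every $e$ is therefore orthogonal to $L$ independent directions. This forces $\sigma=0$, a contradiction.

Normalize $\lambda_0=1$. The part of $\sigma$ at $r=0$ gives $\Gamma$. The remaining part, weighted by $r^{-2}$, gives $\nu$.

*Sufficiency.* Given (14), put $\varphi=\kappa(w)$, $c(b)=E_bv(w)$, and $\underline V=0$. The cost is analytic, and $w$ implements $a$.

Let $\tilde w$ also implement $a$. Put $\delta=v(\tilde w)-v(w)$ and $\delta_0=\delta-E_a\delta$. Then $E_a\delta\geq0$, and $E_b\delta_0\leq0$ on $A$ with equality at $a$. Because $a$ is interior, $E_a[s\delta_0]=0$.

By (15) and continuity, $E_a[H_{r,e}\delta_0]\leq0$ whenever $a+re\in A$, including at $r=0$. Formula (14) thus gives $E_a[\varphi\delta_0]\geq0$. By (2),
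$$E_a[\tilde w-w]\geq E_a[\varphi\delta]=E_a[\varphi\delta_0]+E_a\varphi\cdot E_a\delta\geq0.$$
*Q.E.D.*

The right side of (14) is concave. Thus, under the hypotheses of the theorem, every least-cost contract is quasiconcave in the signals, and it is concave if $1/v'$ is convex.

For $L=1$, the comparison with Theorem 1 isolates the role of the principal's choice of action. Cost minimization permits a quadratic term and deviations in both directions. Under Assumption 2, choosing the action optimally leaves only the score and the downward deviations.

## 7. CONCLUSION

In the separable model without binding wage bounds, two conclusions of the first-order approach survive an arbitrary cost of effort under Assumptions 1 and 2. Wages are nondecreasing in output. And, unless she sells the firm, the principal would like the agent to work harder than he does. The linear formula in the score does not survive. Its place is taken by (6), which under the hypotheses of Theorem 2 cannot be restricted further.

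Within exponential families and with a risk-neutral principal, our condition on preferences is necessary as well as sufficient for monotonicity. We leave open the corresponding characterizations under limited liability, under nonseparable preferences, and for the optimal choice of a multidimensional action.
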